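# A short proof of the local-search bound for capacitated max k-cut

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaur, Krishnamurti and Kohli analyse a local-search algorithm for the capacitated max $k$-cut problem with non-negative edge weights and arbitrary capacities. Their theorem says that when the algorithm stops with $k$ non-empty subsets, its solution has at least $1-1/k$ of the optimal value. We prove this theorem by choosing one vertex from each subset and writing a single chain of inequalities. The stopping condition is used only once for each pair of subsets. Termination and non-emptiness are implicit in the original proof, and we show by examples that neither can be taken for granted.

## 1 Introduction

An instance of capacitated max $k$-cut consists of a graph with non-negative edge weights and capacities $s_1,\ldots,s_k$. A solution divides the vertices among $k$ subsets, placing at most $s_i$ of them in the $i$-th. Its value, which is to be maximized, is the weight of the edges that it cuts. Gaur, Krishnamurti and Kohli [4] study an algorithm that repeatedly exchanges two vertices. Their main result, Theorem 1 of [4], bounds the value of its output from below by $1-1/k$ times the optimum.

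The proof in [4] rests on an intermediate fact: for any two subsets, the weight inside them is at most the weight between them. To obtain it, the authors sum the stopping condition over one subset, sum again over the other, evaluate the four resulting sums and cancel the subset sizes. A further summation over pairs of subsets then gives the bound.

Our proof does without this fact and its derivation. We take from each subset the vertex that has the most to gain by leaving it, and add the stopping conditions for these $k$ vertices alone. This uses $\binom{k}{2}$ conditions however large the graph is, whereas [4] uses one for every pair of vertices in different subsets. The argument also applies to partitions for which the intermediate fact is false.

The theorem has the same scope here as in [4]. The proof there concerns a partition at which the algorithm has stopped, and it divides by the subset sizes, so these must be positive. We state both conditions explicitly. The remarks after the proof show that the bound can fail when a subset is empty and that, contrary to a statement in the introduction of [4], the algorithm need not stop. We recall that an erratum to [4] appeared in *Mathematical Programming*. We have not been able to consult it, and claim no priority for these corrections.

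**Related work.** The closest earlier results are [4] and the case of equal subset sizes, due to Gaur and Krishnamurti [3]. We know of no simpler published proof of the general theorem than the one in [4]. For prescribed subset sizes, Ageev and Sviridenko [1] obtain the ratio $1/2$ by pipage rounding. For two subsets, Feige and Langberg [2] improve on $1/2$, and Makarychev, Pittu and Vakilian [7] reach approximately $0.858$.

The ingredients of our proof are familiar. Summing the gains of single-vertex moves is the folklore proof of the bound $1-1/k$ without capacities, where no move has positive gain at a local optimum. Ranking vertices by gain to select an exchange goes back to Kernighan and Lin [6]. The weighting of gains by subset sizes, and the comparison with the total edge weight, are taken from [4]. Our contribution is the observation that one vertex of largest total gain can represent its subset against all the other subsets at once.

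**Applications.** Uses of the problem in commercial scheduling, container stowage, product recommendation and module design are described in [4].

## 2 The local-search algorithm

Let $G=(V,E)$ be an undirected graph without loops, with edge weights $w(u,v)\ge 0$ and total edge weight $W$. Put $w(u,v)=0$ when $u$ and $v$ are not adjacent. Let $k\ge2$ and $s_1+\cdots+s_k\ge |V|$. For a partition $V_1,\ldots,V_k$ of $V$, write $w_{uV_l}=\sum_{v\in V_l}w(u,v)$. The *gain* of moving a vertex $u\in V_i$ to $V_l$ is

$$g_l(u)=w_{uV_i}-w_{uV_l}.$$

In this notation, the algorithm of [4] is as follows.

*Initialization.* Take any partition with $|V_i|\le s_i$ for every $i$.

*Iterative step.* Exchange two vertices $u\in V_i$ and $v\in V_l$, $i\ne l$, for which $|V_i|\,g_l(u)+|V_l|\,g_i(v)>0$.

*Termination.* Return the current partition once

$$|V_i|\,g_l(u)+|V_l|\,g_i(v)\le 0\qquad\text{for all } i\ne l,\ u\in V_i,\ v\in V_l. \tag{1}$$

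Exchanges preserve the subset sizes, so subsets that are non-empty at the start remain so.

## 3 Worst-case analysis

Write OPT for the optimal value. Since the weights are non-negative, $\mathrm{OPT}\le W$.

**Theorem 1** (Gaur, Krishnamurti and Kohli [4]) *If the local-search algorithm returns non-empty subsets $V_1,\ldots,V_k$, then the value $\mathrm{ALG}$ of this partition satisfies*

$$\mathrm{ALG}\ \ge\ \Bigl(1-\frac1k\Bigr)W\ \ge\ \Bigl(1-\frac1k\Bigr)\mathrm{OPT}.$$

*Proof* For $u\in V_i$, let $g(u)=\sum_{l\ne i}g_l(u)$. This sum counts the weight of each uncut edge at $u$ with coefficient $k-1$, and that of each cut edge at $u$ with coefficient $-1$. Choose a vertex $u_i$ that maximizes $g$ on $V_i$. Then

$$2\bigl((k-1)W-k\,\mathrm{ALG}\bigr)=\sum_{u\in V}g(u)\le\sum_{i=1}^k|V_i|\,g(u_i)=\sum_{i<l}\bigl(|V_i|\,g_l(u_i)+|V_l|\,g_i(u_l)\bigr)\le 0,$$

where the first step counts each edge at its two ends and the last step is (1). Hence $k\,\mathrm{ALG}\ge(k-1)W$. □

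We end with some remarks on the scope of the theorem. The proof depends on none of them.

**What the proof uses.** Condition (1) is needed only among $u_1,\ldots,u_k$. This weaker hypothesis does not imply the intermediate fact of [4]. Take the path with vertices $b,a,a',c,b'$ and successive edge weights $1,2,4,2$, and let

$$V_1=\{a,a'\},\qquad V_2=\{b,b'\},\qquad V_3=\{c\}.$$

Here $g(a)=3$, $g(a')=0$, $g(b)=-1$ and $g(b')=-2$, so the chosen vertices are $a,b,c$. For the pairs $(a,b)$, $(a,c)$ and $(b,c)$, the left side of (1) equals $0$, $0$ and $-2$. Our proof therefore applies. Yet the weight inside $V_1$ and $V_2$ is $2$, and the weight between them is only $1$.

**Tightness and empty subsets.** If exactly $p$ of the returned subsets are non-empty, the same proof applied to them gives $\mathrm{ALG}\ge(1-1/p)W$. This ratio is best possible for each $1\le p\le k$. Take the unit-weight complete bipartite graph with sides $\{a_1,\ldots,a_p\}$ and $\{b_1,\ldots,b_p\}$, and let every capacity be $2p$. Put $V_i=\{a_i,b_i\}$ for $i\le p$, and leave the other subsets empty. Every gain appearing in (1) is zero, so the algorithm stops with $\mathrm{ALG}=p^2-p$, while $\mathrm{OPT}=p^2$. Thus $1-1/k$ is attained when $p=k$ and can fail when $p<k$.

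No pair of subsets can be left out of the argument. In the example with $p=k$, delete the two edges between $V_1$ and $V_2$. Condition (1) still holds for every other pair of subsets, but the ratio falls to $1-k/(k^2-2)<1-1/k$.

**Termination.** Exchanging $u\in V_i$ and $v\in V_l$ changes the value by $g_l(u)+g_i(v)+2w(u,v)$. When the subsets have equal sizes, this is positive at every iteration, so the algorithm stops. With unequal sizes it may run forever. For the unit-weight complete graph on five vertices with capacities $1$ and $4$, every feasible partition has value $4<W/2$. By Theorem 1, none of them satisfies (1).

**Running time.** After their theorem, the authors of [4] assert that the ratio $(1-1/k)(1-\epsilon)$ can be achieved in polynomial time. We do not claim this. For arbitrary capacities and any fixed $k\ge18$, it is impossible for small $\epsilon$ unless P = NP.

To see this, we use Håstad's theorem [5] that approximating max cut within any constant ratio above $16/17$ is NP-hard. Fix $\epsilon$ so that $\rho=(1-1/k)(1-\epsilon)>16/17$. Let $H$ be a graph with $h$ vertices and maximum cut value $c$, so that its total weight is at most $2c$. Take $t$ disjoint copies of $H$, with capacities $th,th,1,\ldots,1$. A $\rho$-approximate solution has value at least $\rho tc$. At most $k-2$ copies meet $V_3\cup\cdots\cup V_k$, and together they contribute at most $2kc$. For a sufficiently large constant $t$, some other copy is therefore divided between $V_1$ and $V_2$ with value at least $(\rho-2k/t)c$, where $\rho-2k/t>16/17$. A polynomial-time $\rho$-approximation would thus imply P = NP.

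## References

1. Ageev, A.A., Sviridenko, M.I.: An approximation algorithm for hypergraph max k-cut with given sizes of parts. In: Proceedings of ESA 2000, LNCS 1879, pp. 32–41 (2000)
2. Feige, U., Langberg, M.: Approximation algorithms for maximization problems arising in graph partitioning. J. Algorithms **41**, 174–211 (2001)
3. Gaur, D.R., Krishnamurti, R.: The capacitated max k-cut problem. In: Proceedings of ICCSA 2005, LNCS 3483, pp. 670–679 (2005)
4. Gaur, D.R., Krishnamurti, R., Kohli, R.: The capacitated max k-cut problem. Math. Program. **115**, 65–72 (2008)
5. Håstad, J.: Some optimal inapproximability results. J. ACM **48**(4), 798–859 (2001)
6. Kernighan, B.W., Lin, S.: An efficient heuristic procedure for partitioning graphs. Bell Syst. Tech. J. **49**(2), 291–307 (1970)
7. Makarychev, Y., Pittu, M.R., Vakilian, A.: Max-Cut with multiple cardinality constraints. arXiv:2507.12607 (2025)
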